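# A Short Proof of the Normal Distributions Indistinguishability Spectrum and its Application to Private Random Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Normal Distributions Indistinguishability Spectrum (NDIS) of Wei, Lu, Magdon-Ismail and Zikas gives the hockey-stick divergence between any two nondegenerate multivariate Gaussians. It has two forms: a standard Gaussian expectation, and a difference of two generalized-$\chi^2$ CDFs.

> *How little is needed to prove NDIS and to turn it into a privacy guarantee?*

We prove both forms, in full generality, by one short argument. Applying the same affine map to both Gaussian vectors makes the two formulas the two sides of one identity. We also give a short proof that, for equal means and Loewner-ordered covariances, the divergence from the wider Gaussian to the narrower one dominates the reverse divergence. The original argument for this inequality has a gap. Ours is a minimum principle, and it also determines when equality holds. Together, these results give a self-contained privacy proof for leverage-calibrated Gaussian random projection.

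## 1 Introduction

Differential privacy (DP) [8] limits how well the output of a mechanism can distinguish two *neighboring* databases, one of which is the other with a row deleted. For random variables $X,Y$, define their *indistinguishability* (IS), or hockey-stick divergence, by

$$\delta_{X,Y}(\varepsilon)=\sup_{S}\bigl(\Pr[X\in S]-e^{\varepsilon}\Pr[Y\in S]\bigr),$$

where $S$ ranges over measurable sets. The empty set shows that this quantity is nonnegative. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP exactly when $\delta_{\mathcal M(D),\mathcal M(D')}(\varepsilon)\le\delta$ for every ordered pair of neighbors.

The main result of Wei, Lu, Magdon-Ismail and Zikas [17] is the NDIS lemma, which evaluates the IS of two Gaussians with arbitrary means and positive definite covariances. Their proof carries a difference of densities through two changes of variables. A second computation then converts the result into generalized-$\chi^2$ CDFs. This suggests a first question.

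**Q1.** *Can both forms of NDIS be obtained together, without these computations?*

A DP guarantee must bound both $\delta_{X,Y}$ and $\delta_{Y,X}$. For random projection, [17] reduces the two bounds to one through an inequality for ordered covariances, which is the most delicate statement of their toolbox.

**Q2.** *Is there a short reason why one of the two directions always dominates?*

### 1.1 Our Contributions

We answer both questions with proofs that assume no result of [17].

**One proof for both forms of NDIS.** Theorem 1 contains Lemma 1 and Theorem 1 of [17]. The CDF form involves an auxiliary Gaussian $\widetilde Z$, which [17] constructs by exponential tilting. We use the fact that $\widetilde Z$ is just $Y$, written in the coordinates that make $X$ standard. This removes both substitutions in the integral, the tilting and its normalizing constant, and the separate $\chi^2$ reductions of the two terms.

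**A minimum principle for ordered covariances.** Theorem 2 contains Lemma 3 of [17] and adds strictness. One differential identity and the second-derivative test replace the incomplete-gamma estimates, Jensen's inequality and the direction-by-direction comparison. That last comparison is false (Remark 1), so the new proof also closes a gap.

**Application to random projection.** The same differential identity shows that privacy worsens as leverage grows. This gives Lemma 4, Proposition 4 and Theorem 3 of [17] with no further integration.

## 2 Related Work

**Privacy loss.** The optimal event in the definition of IS is a likelihood-ratio event, by the classical Neyman–Pearson argument. The resulting expectation and two-probability formulas for general mechanisms appear in Meiser and Mohammadi [13], Balle and Wang [2], and Canonne, Kamath and Steinke [5, Lemma 9]. We use the same one-line argument, as does [17].

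**Gaussian likelihood ratios.** Simultaneous diagonalization of two covariances is a textbook device [10]. Das and Geisler [6] and Samandar et al. [14] treat the Gaussian log-likelihood ratio as a generalized-$\chi^2$ variable. Andrew et al. [1] handle the IS of one-dimensional Gaussians.

The shortest other route to NDIS that we know combines the general privacy-loss formulas with such a reduction under each of the two hypotheses. Our proof uses one reduction for both. It rests on the same classical ingredients, so its saving over that route is modest. The new argument of this paper is the proof of Theorem 2, for which we know no earlier complete proof.

**Comparison principles.** Proposition 1 is an analogue of two identities for call prices: the second derivative in the strike is a density [4], and the price satisfies a forward diffusion equation [7]. Theorem 2 is then analogous to the comparison of diffusions with ordered volatilities [11, 9]. Studying a Gaussian quadratic form by perturbing an extremal choice of weights is a method used by Székely and Bakirov [16]. We use none of these results as a black box.

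**Random projection.** Blocki et al. [3] and Sheffet [15] proved privacy of Gaussian random projection from a lower bound on the least singular value. Lev et al. [12] gave a Rényi-DP analysis. The exact leverage curve and the mechanism in Section 5 are from [17].

## 3 Preliminaries

We write $x_+=\max\{x,0\}$, and $\succeq$ denotes the Loewner order.

**Definition 1 (Generalized-$\chi^2$ distribution).** A random variable is *generalized-$\chi^2$* if it is distributed as a constant plus a finite linear combination of independent variables, each noncentral $\chi^2$ or standard normal.

We allow the combination to have no $\chi^2$ term, as is necessary for equal covariances.

**Fact 1.** Applying the same invertible affine map to $X$ and $Y$ preserves $\delta_{X,Y}$. Also, $\delta_{X,Y}(0)=\delta_{Y,X}(0)$.

The first claim holds because such a map permutes the Borel sets. The second follows on replacing $S$ by its complement.

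### 3.1 Random projection and leverage

For $D\in\mathbb R^{n\times d}$, let $\mathsf{gRP}_r(D)=D^\top G$, where $G\in\mathbb R^{n\times r}$ has independent standard normal entries. Its $r$ columns are independent with law $\mathcal N(0,D^\top D)$. If $D^\top D\succ0$, the *leverage* of a row $v^\top$ of $D$ is $v^\top(D^\top D)^{-1}v$.

## 4 NDIS and Two Tools

The quadratic polynomial in the next statement is a log-likelihood ratio shifted by $\varepsilon$. Its coefficients $c(\varepsilon)$, $b$ and $\operatorname{diag}(a_i)$ are the value, gradient and Hessian of that function at the origin.

**Theorem 1 (NDIS [17]; proof is in Appendix A.1).** *Let $X\sim\mathcal N(\mu_1,\Sigma_1)$ and $Y\sim\mathcal N(\mu_2,\Sigma_2)$ in $\mathbb R^d$, with $\Sigma_1,\Sigma_2\succ0$, and let $\varepsilon\in\mathbb R$. Write $\Delta\mu=\mu_1-\mu_2$ and*

$$\Sigma_1^{1/2}\Sigma_2^{-1}\Sigma_1^{1/2}=UTU^\top,\qquad U\text{ orthogonal},\quad T=\operatorname{diag}(\tau_1,\dots,\tau_d).$$

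*Set*

$$a_i=1-\tau_i,\qquad b=-U^\top\Sigma_1^{1/2}\Sigma_2^{-1}\Delta\mu,\qquad c(\varepsilon)=\varepsilon+\tfrac12\log\frac{\det\Sigma_1}{\det\Sigma_2}-\tfrac12\Delta\mu^\top\Sigma_2^{-1}\Delta\mu,$$

*and $g_\varepsilon(z)=c(\varepsilon)+b^\top z+\frac12\sum_i a_iz_i^2$. Then, for $Z\sim\mathcal N(0,I_d)$ and $\widetilde Z\sim\mathcal N(T^{-1}b,T^{-1})$,*

$$\delta_{X,Y}(\varepsilon)=\mathbb E\Bigl[\bigl(1-e^{g_\varepsilon(Z)}\bigr)_+\Bigr]=\Pr[g_\varepsilon(Z)\le0]-e^\varepsilon\Pr[g_\varepsilon(\widetilde Z)\le0].\tag{1}$$

*Both $g_\varepsilon(Z)$ and $g_\varepsilon(\widetilde Z)$ are generalized-$\chi^2$.*

The proof maps $(X,Y)$ to $(Z,\widetilde Z)$ by one affine bijection. The densities of the new pair satisfy $e^\varepsilon\widetilde\varphi=e^{g_\varepsilon}\varphi$, so the optimal event is $\{g_\varepsilon\le0\}$. The two expressions in (1) are two ways of writing its value.

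### 4.1 Tool 1: A Diffusion Identity for Covariance Shifts

For $\tau\in(0,\infty)^d$ and $Z\sim\mathcal N(0,I_d)$, define

$$\kappa(\tau)=\tfrac12\sum_i\log\tau_i,\qquad V_\tau=\tfrac12\sum_i(\tau_i-1)Z_i^2,\qquad F(\tau,\varepsilon)=\mathbb E\Bigl[\bigl(1-e^{\varepsilon+\kappa(\tau)-V_\tau}\bigr)_+\Bigr].\tag{2}$$

The function $F$ is continuous by dominated convergence. Deleting a coordinate with $\tau_i=1$ does not change it.

The $\tau_i$ of Theorem 1 are the eigenvalues of $\Sigma_2^{-1}\Sigma_1$, so exchanging $X$ and $Y$ replaces $\tau$ by its coordinatewise inverse $\tau^{-1}$. When $\mu_1=\mu_2$, formula (1) therefore reads

$$\delta_{X,Y}(\varepsilon)=F(\tau,\varepsilon),\qquad \delta_{Y,X}(\varepsilon)=F(\tau^{-1},\varepsilon).\tag{3}$$

The next proposition says that one density value controls the dependence of $F$ both on $\varepsilon$ and on the scale of $\tau$.

**Proposition 1 (Proof is in Appendix A.2).** *Put $y=\varepsilon+\kappa(\tau)$. Assume either that $y>0$ and all $\tau_i>1$, or that $y<0$ and all $\tau_i<1$. Then $V_\tau$ has a density $f_\tau$ that is positive and continuous near $y$, and*

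$$(\partial_\varepsilon^2-\partial_\varepsilon)F(\tau,\varepsilon)=f_\tau(y),\qquad \frac{d}{ds}F(s\tau,\varepsilon)\Big|_{s=1}=y\,f_\tau(y).\tag{4}$$

The first identity comes from differentiating a one-dimensional integral. For the second, the optimal event may be held fixed to first order. Scaling the covariance of $X$ by $s$ then just multiplies the test statistic by $s$.

### 4.2 Tool 2: The Dominant Direction via a Minimum Principle

**Theorem 2 (Ordered covariances; proof is in Appendix A.3).** *Let $X\sim\mathcal N(\mu,\Sigma_1)$ and $Y\sim\mathcal N(\mu,\Sigma_2)$, with $\Sigma_1\succeq\Sigma_2\succ0$. For every $\varepsilon\ge0$,*

$$\delta_{X,Y}(\varepsilon)\ge\delta_{Y,X}(\varepsilon).$$

*Equality holds if and only if $\varepsilon=0$ or $\Sigma_1=\Sigma_2$.*

By (4), as $\Sigma_1$ is scaled up, the two divergences evolve under the same operator $\partial_\varepsilon^2-\partial_\varepsilon$. The first does so at speed $\kappa+\varepsilon$ and the second at speed $\kappa-\varepsilon$. If their difference had a negative minimum, scaling the variance ratios down would lower it further.

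**Remark 1 (The original argument).** The proof of [17, Lemma 3] writes $Z=R\theta$, with $\theta$ uniform on the sphere. It asserts the inequality between the two expectations in (3) conditionally on each $\theta$.

Take $\tau=(4,1)$, $\theta=(0,1)$ and $0\le\varepsilon<\log2$. Both quadratic terms vanish in this direction. The contribution to $\delta_{X,Y}$ is $(1-2e^\varepsilon)_+=0$, while the contribution to $\delta_{Y,X}$ is $1-e^\varepsilon/2>0$. By continuity, the conditional inequality fails on an arc of directions. In the notation of [17], that proof uses $g_d(\cdot,t)$ and $h_d(a,\cdot)$ as nondecreasing functions, whereas both are nonincreasing. Theorem 2 shows that the lemma itself is correct.

## 5 Privacy of Random Projection via NDIS

### 5.1 Construction

Fix $r\ge1$ and $\varepsilon\ge0$. For $0<p<1$, put $\rho=1/(1-p)$ and $t_0=(2\varepsilon+r\log\rho)/(\rho-1)$, and define

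$$\delta_r^{\mathsf{gRP}}(\varepsilon;p)=\Pr[\chi_r^2\ge t_0]-e^\varepsilon\Pr[\chi_r^2\ge\rho t_0].$$

Set $\delta_r^{\mathsf{gRP}}(\varepsilon;0)=0$. This is the curve of [17], since $\Pr[\chi_r^2\ge t]=\Gamma(r/2,t/2)/\Gamma(r/2)$.

**Lemma 1 (Proof is in Appendix B.1).** *Suppose $D^\top D\succ0$, and obtain $D'$ by deleting a row of leverage $p<1$. For $X=\mathsf{gRP}_r(D)$ and $Y=\mathsf{gRP}_r(D')$,*

$$\delta_{Y,X}(\varepsilon)\le\delta_{X,Y}(\varepsilon)=\delta_r^{\mathsf{gRP}}(\varepsilon;p).$$

*The right-hand side is continuous and nondecreasing in $p\in[0,1)$.*

Given $\delta\in(0,1)$ and a public bound $l>0$ on all row norms, the mechanism $\mathcal M_{RP}$ of [17] runs as follows.

1. Choose $p^\star\in(0,1)$, independently of the data, with $\delta_r^{\mathsf{gRP}}(\varepsilon;p^\star)\le\delta$. Such a value exists by Lemma 1.
2. Put $\lambda=l^2/p^\star$, and form $\overline D$ by appending the rows of $\sqrt\lambda\,I_d$ to $D$.
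3. Release $\mathsf{gRP}_r(\overline D)$.

### 5.2 Privacy analysis

The appended rows cap the leverage of every record at $p^\star$. Lemma 1 then controls both deletion and insertion.

**Theorem 3 (Privacy of $\mathcal M_{RP}$ [17]; proof is in Appendix B.2).** *For $\varepsilon\ge0$ and $\delta\in(0,1)$, the mechanism $\mathcal M_{RP}$ is $(\varepsilon,\delta)$-DP with respect to adding or removing a row.*

## References

1. G. Andrew, P. Kairouz, S. Oh, A. Oprea, H. B. McMahan, V. Suriyakumar. One-shot empirical privacy estimation for federated learning. ICLR (2024).
2. B. Balle, Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: analytical calibration and optimal denoising. ICML (2018). arXiv:1805.06530.
3. J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS (2012).
4. D. T. Breeden, R. H. Litzenberger. Prices of state-contingent claims implicit in option prices. Journal of Business 51 (1978).
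5. C. L. Canonne, G. Kamath, T. Steinke. The discrete Gaussian for differential privacy. NeurIPS (2020). arXiv:2004.00010.
6. A. Das, W. S. Geisler. Methods to integrate multinormals and compute classification measures. arXiv:2012.14331.
7. B. Dupire. Pricing with a smile. Risk 7 (1994).
8. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC (2006).
9. N. El Karoui, M. Jeanblanc-Picqué, S. E. Shreve. Robustness of the Black and Scholes formula. Mathematical Finance 8 (1998).
10. K. Fukunaga. Introduction to Statistical Pattern Recognition, 2nd ed. Academic Press (1990).
11. B. Hajek. Mean stochastic comparison of diffusions. Z. Wahrscheinlichkeitstheorie verw. Gebiete 68 (1985).
12. O. Lev, V. Srinivasan, M. Shenfeld, K. Ligett, A. Sekhari, A. C. Wilson. The Gaussian mixing mechanism: Rényi differential privacy via Gaussian sketches. arXiv:2505.24603.
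13. S. Meiser, E. Mohammadi. Tight on budget? Tight bounds for r-fold approximate differential privacy. CCS (2018).
14. A. Samandar et al. Beyond the Kullback–Leibler divergence: the likelihood-ratio distribution as a detectability measure. arXiv:2610.17186.
15. O. Sheffet. Old techniques in differentially private linear regression. ALT (2019).
16. G. J. Székely, N. K. Bakirov. Extremal probabilities for Gaussian quadratic forms. Probability Theory and Related Fields 126 (2003).
17. Y. Wei, Y. Lu, M. Magdon-Ismail, V. Zikas. The normal distributions indistinguishability spectrum and its application to privacy-preserving machine learning. arXiv:2309.01243.

## Appendix A. Proofs for NDIS and the Two Tools

### A.1 Proof of Theorem 1

Put $A=\Sigma_1^{1/2}U$ and $m=-A^{-1}\Delta\mu$. Then $AA^\top=\Sigma_1$ and $A^\top\Sigma_2^{-1}A=T$, so

$$Tm=b,\qquad m^\top Tm=\Delta\mu^\top\Sigma_2^{-1}\Delta\mu,\qquad \det T=\det\Sigma_1/\det\Sigma_2.$$

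We may therefore take

$$Z=A^{-1}(X-\mu_1)\sim\mathcal N(0,I_d),\qquad \widetilde Z=A^{-1}(Y-\mu_1)\sim\mathcal N(m,T^{-1}),$$

and $\delta_{X,Y}=\delta_{Z,\widetilde Z}$ by Fact 1. The densities $\varphi,\widetilde\varphi$ of these vectors satisfy

$$\varepsilon+\log\frac{\widetilde\varphi(z)}{\varphi(z)}=\varepsilon+\tfrac12\log\det T-\tfrac12(z-m)^\top T(z-m)+\tfrac12z^\top z=g_\varepsilon(z).$$

Hence, for every Borel set $S$,

$$\Pr[Z\in S]-e^\varepsilon\Pr[\widetilde Z\in S]=\mathbb E\Bigl[\bigl(1-e^{g_\varepsilon(Z)}\bigr)\mathbf 1_{\{Z\in S\}}\Bigr].$$

The right-hand side is largest for $S=\{g_\varepsilon\le0\}$. For this $S$, the two sides are the two expressions in (1).

Finally, each of $Z$ and $\widetilde Z$ has independent Gaussian coordinates, and $g_\varepsilon$ has no cross terms. In either case its value is a constant plus $\sum_i(\alpha_iG_i^2+\beta_iG_i)$, with $G_i$ independent standard normals. A summand with $\alpha_i=0$ is a multiple of $G_i$. Any other summand is a constant plus $\alpha_i$ times the noncentral $\chi^2$ variable $(G_i+\beta_i/(2\alpha_i))^2$. ∎

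### A.2 Proof of Proposition 1

**The density.** In polar coordinates, $V_\tau=R^2W$, where $R^2\sim\chi_d^2$ is independent of $W=\frac12\sum_i(\tau_i-1)\theta_i^2$. The variable $W$ has the sign of $y$ and is bounded away from zero and infinity. So

$$f_\tau(v)=\mathbb E\bigl[|W|^{-1}f_{\chi_d^2}(v/W)\bigr]$$

is positive and continuous near $y$.

**Derivatives in $\varepsilon$.** By (2), $F=\int_y^\infty(1-e^{y-v})f_\tau(v)\,dv$. Thus $\partial_\varepsilon F=-\int_y^\infty e^{y-v}f_\tau(v)\,dv$. Differentiating again gives $\partial_\varepsilon^2F=f_\tau(y)+\partial_\varepsilon F$.

**Derivative in $s$.** First, $s\mapsto F(s\tau,\varepsilon)$ is differentiable at $1$, by dominated convergence in (2). Indeed, $t\mapsto(1-e^t)_+$ is $1$-Lipschitz and differentiable off $0$. The exponent is almost surely nonzero at $s=1$, and its $s$-derivative is $O(1+\|Z\|^2)$ uniformly near $s=1$.

To evaluate the derivative, take $X\sim\mathcal N(0,\operatorname{diag}\tau)$ and $Y\sim\mathcal N(0,I_d)$, with densities $p_X,p_Y$. As in A.1, an optimal event for this pair is

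$$S=\{p_X\ge e^\varepsilon p_Y\}=\{Q\ge y\},\qquad Q(x)=\tfrac12\sum_i(1-\tau_i^{-1})x_i^2.$$

The variable $Q(\sqrt s\,X)$ has the law of $sV_\tau$. Using the same event $S$ for the pair $(\sqrt s\,X,Y)$ gives, for $s>0$,

$$F(s\tau,\varepsilon)\ge\Pr[V_\tau\ge y/s]-e^\varepsilon\Pr[Y\in S],$$

with equality at $s=1$. Both sides are differentiable there, so their derivatives agree. The derivative of the right-hand side is $y f_\tau(y)$. ∎

### A.3 Proof of Theorem 2

The eigenvalues of $\Sigma_2^{-1}\Sigma_1$ are at least $1$, and they all equal $1$ exactly when $\Sigma_1=\Sigma_2$. Let $\mathbf 1=(1,\dots,1)$ and

$$H(\tau,\varepsilon)=F(\tau,\varepsilon)-F(\tau^{-1},\varepsilon),\qquad \tau\in[1,\infty)^d,\ \varepsilon\ge0.$$

This continuous function vanishes when $\tau=\mathbf 1$. By (3) and Fact 1, it also vanishes when $\varepsilon=0$. We must show that it is positive elsewhere.

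Suppose that $H(\tau^0,\varepsilon_0)\le0$ for some $\tau^0\ne\mathbf 1$ and $\varepsilon_0>0$. Minimize $H$ over the box

$$K=\prod_i[1,\tau_i^0]\times[0,\ \varepsilon_0+\kappa(\tau^0)].$$

Some minimizer $(\tau,\varepsilon)$ has $\tau\ne\mathbf 1$ and $\varepsilon>0$. Any minimizer will do if the minimum is negative, and $(\tau^0,\varepsilon_0)$ will do if it is zero. Coordinates with $\tau_i=1$ do not affect $H$, so we hold them fixed and drop them from the notation. Now all $\tau_i>1$. Write $\kappa=\kappa(\tau)>0$.

Since $V_\tau$ is unbounded above, $F(\tau,\varepsilon)>0$. As $H(\tau,\varepsilon)\le0$, also $F(\tau^{-1},\varepsilon)>0$. But $V_{\tau^{-1}}\le0$ and $\kappa(\tau^{-1})=-\kappa$, so (2) forces $\varepsilon<\kappa$. In particular, $\varepsilon$ is interior to its range in $K$, and Proposition 1 applies to both $\tau$ and $\tau^{-1}$. Put

$$f_+=f_\tau(\varepsilon+\kappa)>0,\qquad f_-=f_{\tau^{-1}}(\varepsilon-\kappa)>0.$$

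Minimality in $\varepsilon$ gives $\partial_\varepsilon H=0$ and $\partial_\varepsilon^2H\ge0$. The first identity in (4) then gives $f_+\ge f_-$. By the second identity and the chain rule,

$$\frac{d}{ds}H(s\tau,\varepsilon)\Big|_{s=1}=(\kappa+\varepsilon)f_+-(\kappa-\varepsilon)f_-\ge2\varepsilon f_->0.$$

For $s$ slightly below $1$, the point $(s\tau,\varepsilon)$ thus lies in $K$ and has a smaller value of $H$. This contradicts minimality. ∎

## Appendix B. Proofs for Random Projection

### B.1 Proof of Lemma 1

If $p=0$, the deleted row is zero and the two laws coincide. Otherwise, let $v^\top$ be the deleted row, $\Sigma_1=D^\top D$ and $\Sigma_2=\Sigma_1-vv^\top$. The matrix $\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}$ has eigenvalues $1-p,1,\dots,1$, so $\Sigma_1\succeq\Sigma_2\succ0$.

Stacking columns turns $X$ and $Y$ into centered Gaussians with covariances $I_r\otimes\Sigma_1\succeq I_r\otimes\Sigma_2$. Theorem 2 gives $\delta_{Y,X}(\varepsilon)\le\delta_{X,Y}(\varepsilon)$.

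For this pair, $r$ of the $\tau_i$ equal $\rho$ and the others equal $1$. Listing the former first, we have

$$\{g_\varepsilon\le0\}=\{z_1^2+\dots+z_r^2\ge t_0\}.$$

This sum of squares has law $\chi_r^2$ at $Z$ and law $\chi_r^2/\rho$ at $\widetilde Z$. So (1) gives $\delta_{X,Y}(\varepsilon)=\delta_r^{\mathsf{gRP}}(\varepsilon;p)$.

By (3), this value is $F((\rho,\dots,\rho),\varepsilon)$ in dimension $r$. It is continuous for $\rho\ge1$ and zero at $\rho=1$. By (4), its derivative in $\rho$ is positive for $\rho>1$. Since $\rho$ is a continuous increasing function of $p$, the lemma follows. ∎

### B.2 Proof of Theorem 3

Let $D'$ be $D$ with a row $v^\top$ deleted. Then $\overline{D'}$ is $\overline D$ with the same row deleted. Its leverage in $\overline D$ is

$$p=v^\top(D^\top D+\lambda I_d)^{-1}v\le\|v\|^2/\lambda\le p^\star<1.$$

By Lemma 1, the IS of the two outputs, in either order, is at most $\delta_r^{\mathsf{gRP}}(\varepsilon;p)\le\delta_r^{\mathsf{gRP}}(\varepsilon;p^\star)\le\delta$. ∎
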